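\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Uniform energy estimates for Hermitian matrix polynomials\\ with a robustly stable numerical range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P(\lambda)=\sum_{k=0}^dA_k\lambda^k$ have positive semidefinite $n\times n$ coefficients, with $d\ge2$ and $A_0,A_d\ne0$. Tests based on the numerical range verify that all the scalar polynomials $x^*P(\lambda)x$ are stable, and thereby locate the eigenvalues of $P(\lambda)$. We show that the same scalar information, with a margin, controls the solutions of the associated differential-algebraic system. Assume that these polynomials keep their roots in the closed left half-plane when their coefficients undergo real relative perturbations of size $\delta>0$. Then the system has a Lyapunov function equivalent to a weighted sum of the mechanical energies of its $d-1$ second-order subsystems. The constants of equivalence depend only on $\delta$, and not on $n$, on $d$, or on the norms and condition numbers of the coefficients. If also $A_0\succ0$, $\alpha A_1\preceq A_0$ and $\alpha A_2\preceq A_1$, the energy decays at a rate proportional to $\alpha$, with the same uniformity. The estimates allow a singular leading coefficient and extend to noncommuting operators on Hilbert space. Without a margin, such uniform Lyapunov functions fail to exist already for $d=3$.
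\end{abstract}

\section{Introduction}\label{sec:intro}

We study the self-adjoint system
\begin{equation}\label{System}
A_dy^{(d)}(t)+\dots+A_1y'(t)+A_0y(t)=0,\qquad 0\preceq A_k\in\C^{n\times n},\quad d\ge2,
\end{equation}
whose solutions are understood to be of class $C^d$ on $[0,\infty)$, together with the matrix polynomial
\begin{equation}\label{Poly}
P(\lambda)=A_d\lambda^d+\dots+A_1\lambda+A_0 .
\end{equation}
The matrix $A_d$ is allowed to be singular. We call the scalar polynomials $p_x(\lambda)=x^*P(\lambda)x$, $x\ne0$, the \emph{sections} of $P(\lambda)$. Their roots form the numerical range of $P(\lambda)$ \cite{LR}, which contains its finite eigenvalues. Hence \eqref{System} is asymptotically stable provided that
\begin{equation}\label{px}
\text{every section of $P(\lambda)$ is Hurwitz stable.}
\end{equation}
Noferini and Zhan \cite{NZ} recently derived a collection of sufficient conditions for \eqref{px} that can be checked in $O(dn^3)$ operations.

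Such tests are designed for large $n$, and this is also the regime in which the location of the eigenvalues says least about the solutions. A stable matrix can produce arbitrarily large transients, and the Kreiss matrix theorem loses a factor proportional to the dimension \cite{TE}. If \eqref{System} discretizes a partial differential equation, one needs bounds that survive when $n$ and the condition numbers of the $A_k$ tend to infinity. For $d=2$ there is no difficulty, because the mechanical energy $y'^*A_2y'+y^*A_0y$ never increases. This leads to the question addressed here: is there an energy behind condition \eqref{px} in every degree?

Partial answers exist for small $d$. Certain cubic polynomials have linearizations whose coefficients have semidefinite Hermitian parts \cite{MMW}. Explicit energies are known for the third-order Moore--Gibson--Thompson equation \cite{KLM} and for a fourth-order analogue built on a single operator \cite{DP}. In general degree, Hood and Bindel \cite{HB} bound transients by means of pseudospectra, which requires resolvent norms of the system at hand. For first-order evolution equations, Mehrmann and Reis \cite{MR} investigate which energy operators give a dissipative Hamiltonian representation. We are not aware of an earlier energy estimate that is deduced from the sections alone and is uniform in the size, the degree and the coefficients.

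We prove such an estimate under a quantitative form of \eqref{px}. Call $P(\lambda)$ \emph{$\delta$-stable} if no section acquires a root in the open right half-plane when its coefficients are multiplied by arbitrary numbers in $[1-\delta,1+\delta]$. By compactness, a polynomial with positive definite coefficients that satisfies \eqref{px} is $\delta$-stable for some $\delta>0$. Undamped modes are permitted too: for instance, $\lambda^4+3\lambda^2+1$ is $\frac15$-stable. Write $\|x\|_A^2=x^*Ax$. For scalar weights $w_k>0$ and a state $Y=(y_0,\dots,y_{d-1})\in(\C^n)^d$, set
\begin{equation}\label{Energy}
E_w(Y)=\sum_{k=1}^{d-1}w_k\Bigl(\|y_k\|_{A_{k+1}}^2+\|y_{k-1}\|_{A_{k-1}}^2\Bigr).
\end{equation}
The state of a solution is $Y(t)=(y(t),\dots,y^{(d-1)}(t))$. Thus the $k$-th bracket is the kinetic plus potential energy of $u=y^{(k-1)}$ for the second-order operator $A_{k+1}u''+A_ku'+A_{k-1}u$. Our main result, Theorem \ref{thm:main}, states that if $P(\lambda)$ is $\delta$-stable and $A_0,A_d\ne0$, then for suitable weights $E_w$ is equivalent to a Lyapunov function. In particular,
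\[
E_w(Y(t))\le C\,E_w(Y(0))\qquad(t\ge0),
\]
where $C$ \emph{depends on $\delta$ alone}. When $A_0\succ0$, two further matrix inequalities give an exponential rate with the same uniformity. As a consequence, the tests of \cite{NZ}, when passed with a margin, certify bounds on the solutions that are independent of $n$ and $d$. The margin cannot be replaced by uniform stability of the individual sections (Proposition \ref{prop:counter}).

The proof multiplies \eqref{System} by $q(\frac{d}{dt})y$ for a scalar function $q$, as in Leray's method for hyperbolic equations \cite{Le}, and takes as Lyapunov function the required supply of Willems \cite{Wi}. Scalar multipliers that put a whole convex set of stable polynomials into a half-plane are familiar in robust control \cite{ADKKM} and in the factorization of operator polynomials \cite{Ma}. A polynomial multiplier of degree at most $d$ need not exist, even for a box of polynomials; see \cite{XP} and the references there. What is new here is a multiplier, in general irrational, whose size and regularity are controlled by $\delta$ alone, and the two-sided comparison of the resulting supply with \eqref{Energy}.

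Section \ref{sec:prelim} collects definitions and classical facts on scalar polynomials. The multiplier is constructed in Section \ref{sec:mult}, and the energy estimates are proved in Section \ref{sec:energy}. Section \ref{sec:comp} explains how to certify a margin and why one is needed. Section \ref{sec:conc} contains concluding remarks.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<\delta<1$ and $\C_+$ is the open right half-plane. We write $a\lesssim b$ or $a=O(b)$ for a bound whose constant \emph{depends only on $\delta$}, and $a\asymp b$ if $a\lesssim b\lesssim a$. For Hermitian matrices, $\lesssim$ refers to the order $\preceq$.

A function $f$ is \emph{positive real} if it is holomorphic with $\Re f\ge0$ on $\C_+$, and positive on $(0,\infty)$. By Harnack's inequality,
\begin{equation}\label{harnack}
f(\sigma)\le\max\Bigl\{\frac{\sigma}{\sigma'},\frac{\sigma'}{\sigma}\Bigr\}f(\sigma'),\qquad |\sigma f'(\sigma)|\le f(\sigma)\qquad(\sigma,\sigma'>0).
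\end{equation}
All scalar polynomials $p(\lambda)=\sum_{k=0}^da_k\lambda^k$ below have coefficients $a_k\ge0$. Such a polynomial is \emph{quasi-stable} if it does not vanish on $\C_+$.

\begin{definition}
Let $\cB_\delta(p)=\{\sum_kt_ka_k\lambda^k:\ 1-\delta\le t_k\le1+\delta\}$. We say that $p$ is \emph{$\delta$-stable} if every member of $\cB_\delta(p)$ is quasi-stable, and that \eqref{Poly} is $\delta$-stable if all its sections are. A \emph{$\delta$-stable cone} is a set $\cS$ of $\delta$-stable polynomials of degree at most $d$ that is closed under sums and positive multiples and contains a polynomial with $a_0a_d>0$. We put $\cS_\varepsilon=\bigcup_{p\in\cS}\cB_\varepsilon(p)$.
\end{definition}

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item If $P(\lambda)$ is $\delta$-stable and $A_0,A_d\neq0$, the finite sums of its sections form a $\delta$-stable cone.
\item If $\cS$ is a $\delta$-stable cone, then $\cS_\delta$ is closed under sums and positive multiples. Moreover $\cB_{\delta/3}(p)\subseteq\cS_\delta$ for $p\in\cS_{\delta/2}$, and $\cS_{\delta/2}$ is a $\frac\delta3$-stable cone.
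\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Fix $\lambda\in\C_+$ and factors $t_k\in[1-\delta,1+\delta]$. The numerical range of the matrix $M=\sum_kt_kA_k\lambda^k$ omits $0$, and it is convex by the Toeplitz--Hausdorff theorem. Hence $\sum_jx_j^*Mx_j\ne0$ for nonzero vectors $x_j$.
\item We have $t_ka_k+t_k'a_k'=t_k''(a_k+a_k')$ with $t''_k$ between $t_k$ and $t_k'$, so every $\cS_\varepsilon$ is closed under sums. The rest follows from $1-\delta\le(1\pm\frac\delta2)(1\pm\frac\delta3)\le1+\delta$.\qedhere
\end{enumerate}
\end{proof}

For quasi-stable $p$, let $\arg p$ be the bounded harmonic branch of the argument on $\C_+$ that vanishes on $(0,\infty)$. The \emph{phase} of $p$ is
\[
\theta_p(\omega)=\lim_{\varepsilon\downarrow0}\arg p(\varepsilon+\ii\omega),\qquad\omega>0.
\]
Factoring $p$ shows that $\theta_p$ is nondecreasing with values in $[0,d\pi/2]$, that $\theta_p(0+)=0$ if $a_0>0$, and that $\theta_p(\infty)=d\pi/2$ if $a_d>0$. Where $p(\ii\omega)\ne0$, the phase is the variation of the argument along the quarter circle from $\omega$ to $\ii\omega$, so it is jointly continuous in $(p,\omega)$ there.

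The following facts are classical. Item 3 is a form of Foster's reactance theorem \cite{Fo}; see also \cite{Ra}.

\begin{lemma}\label{lem:classical}
Let $p$ be quasi-stable.
\begin{enumerate}
\item If $g$ and all $p+cg$, $c>0$, are quasi-stable, then $|\theta_p-\theta_g|\le\pi$.
\item Each of the even and odd parts $p_e,p_o$ of $p$ is zero or quasi-stable. If both are nonzero, $p_o/p_e$ is positive real.
\item If $j\in\mathbb Z$, $c>0$ and $\theta_p(\omega_0)\ge j\frac\pi2+\arctan c$, then $\theta_p(\omega)\ge j\frac\pi2+\arctan(c\,\omega/\omega_0)$ for all $\omega\ge\omega_0$.
\item If $i<l<j$ and $l-i$ is even, then $a_ia_j\le a_la_{i+j-l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item On $\C_+$, the function $p/g$ omits $(-\infty,0]$.
\item The function $b(\lambda)=p(-\lambda)/p(\lambda)$ satisfies $|b|\le1$ on $\C_+$. Hence $b\equiv\pm1$ or $|b|<1$ there. Now use $2p_e=(1+b)p$ and $2p_o=(1-b)p$.
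\item Replacing $p(\lambda)$ by $p(\lambda+\varepsilon)$ and taking limits, we may assume that $p$ is Hurwitz stable. By item 2 and partial fractions, $\tan\theta_p(\omega)$ is a nonnegative combination of $\omega$ and of functions $\omega/(r^2-\omega^2)$. Each of these satisfies $\omega X'\ge|X|$, so $\omega\theta_p'\ge|\sin\theta_p\cos\theta_p|$. Thus $\omega^{-1}\tan(\theta_p-j\frac\pi2)$ is nondecreasing as long as $j\frac\pi2<\theta_p<(j+1)\frac\pi2$.
\item Again we may assume that $p$ is Hurwitz stable, and also that $j\le\deg p$. The $2\times2$ minors of the Hurwitz matrix are nonnegative \cite{As}, so $a_{k-1}a_{k+2}\le a_ka_{k+1}$. This says that $a_{k+2}/a_k$ is nonincreasing in $k$. Multiplying $(l-i)/2$ such ratios gives $a_j/a_{j-(l-i)}\le a_l/a_i$.\qedhere
\end{enumerate}
\end{proof}

\section{A scalar multiplier for $\delta$-stable cones}\label{sec:mult}

We first show that a margin in the coefficients gives a margin in the frequency. Rescaling $\lambda$ by $e^h$ multiplies $a_k$ by $e^{kh}$, so this is evident for $h$ of order $\delta/d$. The point of Lemma \ref{lem:dilation} is that $h$ can be taken independent of $d$.

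\begin{lemma}\label{lem:dilation}
Let $\eta=\delta/3$. There is $h\in(0,1]$, depending only on $\delta$, with the following property. Let $p$ be $\eta$-stable, and let $I_p(\omega)$ be the smallest closed interval containing $\theta_g(\omega)$ for all $g\in\cB_\eta(p)$. Then, for all $\omega>0$,
\begin{enumerate}
\item $\theta_p(e\omega)-\theta_p(\omega)\lesssim1$;
\item $\theta_p(e^u\omega)\in I_p(\omega)$ whenever $|u|\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The box $\cB_\eta(p)$ is convex, so $I_p(\omega)$ has length at most $\pi$ by item 1 in Lemma \ref{lem:classical}. The values $g(\ii\omega)$, $g\in\cB_\eta(p)$, fill the rectangle with center $p(\ii\omega)$ and with horizontal and vertical half-sides $\eta p_e(\omega)$ and $\eta p_o(\omega)$. This rectangle therefore lies in a closed half-plane whose boundary contains $0$. In particular,
\begin{equation}\label{mixed}
p(\ii\omega)\ne0\ \text{ for all }\omega>0,\quad\text{unless $p$ is even or odd.}
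\end{equation}

We begin with an even or odd $\eta$-stable polynomial $f$. It has the form $f(\lambda)=c\lambda^l\prod_j(\lambda^2+r_j^2)$ with $0<r_1\le r_2\le\cdots$. Its phase is piecewise constant and increases by $\pi$ for each $r_j$. Call $\omega$ \emph{critical} if $|f(\ii\omega)|<\eta f(\omega)$. At a critical point there are $g_\pm\in\cB_\eta(f)$ whose values at $\ii\omega$ are nonzero and point in opposite directions. Their phases differ by exactly $\pi$ and are locally constant, so near $\omega$ they are the endpoints of $I_f$. Consequently,
\begin{equation}\label{critical}
I_f\ \text{ is constant on every interval of critical points.}
\end{equation}
The critical points form an open set, and $\theta_f$ increases by at least $2\pi$ across any neighborhood of $[r_j,r_{j+1}]$. Hence this interval contains a noncritical point $\omega$. There,
\[
\eta\le\frac{|f(\ii\omega)|}{f(\omega)}=\prod_i\Bigl|\tanh\log\frac{\omega}{r_i}\Bigr|\le\exp\Bigl(-\frac12\sum_i\operatorname{sech}^2\log\frac\omega{r_i}\Bigr).
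\]
It follows that an interval $[r,er]$ containing at least two of the $r_j$ contains at most $2\cosh^2(1)\log(1/\eta)$ of them. Therefore, for all $\omega>0$ and $u\in\R$,
\begin{equation}\label{variance}
0\le\frac{d^2}{du^2}\log f(e^u\omega)=\sum_j\operatorname{sech}^2\log\frac{e^u\omega}{r_j}\lesssim1 .
\end{equation}
By item 2 in Lemma \ref{lem:classical}, all of this applies to each nonzero $f\in\{p_e,p_o\}$.

\begin{enumerate}
\item If $p$ is even or odd, the claim follows from the count of the $r_j$. Otherwise $\theta_p$ is continuous by \eqref{mixed}, and it passes through odd multiples of $\pi/2$ only at zeros of $p_e(\ii\omega)$. The same count applies to these zeros.

\item Fix $\omega$ and put $m=\omega p'(\omega)/p(\omega)$. Let $f\in\{p_e,p_o\}$ be nonzero. The number $m$ is a weighted mean of the corresponding quantities for the nonzero parts of $p$, so \eqref{harnack} applied to $p_o/p_e$ gives $|\omega f'(\omega)/f(\omega)-m|\le1$. Let $\pi_k=a_k\omega^k/f(\omega)$, where $k$ runs over the indices of the parity of $f$. These numbers sum to $1$, and \eqref{variance} gives
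\[
\sum_k\pi_ke^{u(k-m)}=\frac{e^{-mu}f(e^u\omega)}{f(\omega)}=1+O(|u|)\qquad(|u|\le4).
\]
Expanding the square, we obtain $\sum_k\pi_k(e^{u(k-m)}-1)^2\lesssim|u|$ for $|u|\le2$. By the Cauchy--Schwarz inequality, we can choose $h=h(\delta)\le1$ so that
\begin{equation}\label{inrect}
|e^{-mu}f(\ii e^u\omega)-f(\ii\omega)|<\eta f(\omega)\qquad(|u|\le2h).
\end{equation}
Thus $e^{-mu}p(\ii e^u\omega)$ stays in the rectangle described above. It equals $g_u(\ii\omega)$ for a continuous path $g_u\in\cB_\eta(p)$ with $g_0=p$.

Let $J=[e^{-h}\omega,e^h\omega]$. If $p$ has no zero on $\ii J$, then $\theta_p(e^u\omega)=\theta_{g_u}(\omega)\in I_p(\omega)$ by continuity. If it has a zero $\ii r$ with $r\in J$, then $p$ is even or odd by \eqref{mixed}. Apply \eqref{inrect} at any $\omega'\in J$ in place of $\omega$, with $e^u\omega'=r$. It shows that $\omega'$ is critical. By \eqref{critical}, $\theta_p(e^u\omega)\in I_p(e^u\omega)=I_p(\omega)$.\qedhere
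\end{enumerate}
\end{proof}

From now on $h$ is the number given by Lemma \ref{lem:dilation}. The multiplier in the next statement behaves like a monomial between consecutive scales $s_k$, and the coefficients of these monomials will be our weights.

\begin{proposition}\label{prop:mult}
Let $\cS$ be a $\delta$-stable cone. There are numbers $0=s_1<s_2\le\dots\le s_{d-1}<s_d=\infty$ and a function $q$, holomorphic and zero-free on $\C_+$, continuous on $\overline{\C_+}$ and positive on $(0,\infty)$, with the following properties. Put
\begin{equation}\label{weights}
w_k=s_{k+1}s_{k+2}\cdots s_{d-1}\quad(1\le k\le d-2),\qquad w_{d-1}=1.
\end{equation}
\begin{enumerate}
\item For every $r>0$, the number of indices $k$ with $s_k\in[r,er]$ is $O(1)$.
\item If $0\ne\lambda\in\overline{\C_+}$ and $s_k\le|\lambda|\le s_{k+1}$, then
$\displaystyle\Bigl|\log\frac{q(\lambda)}{w_k\lambda^k}\Bigr|\lesssim\frac{s_k}{|\lambda|}+\frac{|\lambda|}{s_{k+1}}$.
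\item If $p\in\cS_{\delta/2}$ and $|\log\tau|\le h/2$, then $p(\lambda)/q(\tau\lambda)$ is positive real.
\end{enumerate}
\end{proposition}

\begin{proof}
Let
\[
\varphi(\omega)=\max\Bigl\{\frac\pi2,\ \sup_{g\in\cS_\delta}\theta_g(\omega)-\frac\pi2\Bigr\}.
\]
The phases of the members of $\cS_\delta$ are nonnegative, and they differ by at most $\pi$ by Lemmas \ref{lem:cone} and \ref{lem:classical}. Hence they all lie within $\pi/2$ of $\varphi$. Lemma \ref{lem:dilation} now gives
\begin{equation}\label{admissible}
|\theta_p(\omega')-\varphi(\omega)|\le\frac\pi2\qquad\bigl(p\in\cS_{\delta/2},\ |\log(\omega'/\omega)|\le h\bigr),
\end{equation}
and also $\varphi(e\omega)-\varphi(\omega)\lesssim1$. Since $\cS$ contains a polynomial with $a_0a_d>0$, the nondecreasing function $\varphi$ runs from $\pi/2$ to $(d-1)\pi/2$. We split it into layers,
\[
\varphi=\frac\pi2+\sum_{k=2}^{d-1}\varphi_k,\qquad\varphi_k=\min\Bigl\{\frac\pi2,\ \max\Bigl\{0,\ \varphi-(k-1)\frac\pi2\Bigr\}\Bigr\}.
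\]
Choose $\sigma_k\in(0,\infty)$ such that $\varphi_k\le\pi/4$ to its left and $\varphi_k\ge\pi/4$ to its right. The bound on the increments of $\varphi$ shows that each interval $[r,er]$ contains $O(1)$ of the $\sigma_k$. The property in item 3 of Lemma \ref{lem:classical} is preserved by suprema and by shifts by $\pi/2$, and it holds for the constant $\pi/2$. So it holds for $\varphi$, and it yields
\begin{equation}\label{layers}
\varphi_k(\omega)\le\frac{\omega}{\sigma_k}\quad(\omega<\sigma_k),\qquad\frac\pi2-\varphi_k(\omega)\le\frac{\sigma_k}{\omega}\quad(\omega>\sigma_k).
\end{equation}

Next we smooth the layers. Set $\psi_k(\omega)=h^{-1}\int_{-h/2}^{h/2}\varphi_k(e^u\omega)\,du$. Then $\nu_k=\frac2\pi\,d\psi_k$ is a probability measure on $(0,\infty)$. By \eqref{layers}, its density with respect to $dr/r$ is
\[
\frac{2}{\pi h}\bigl(\varphi_k(e^{h/2}r)-\varphi_k(e^{-h/2}r)\bigr)\lesssim\min\Bigl\{\frac r{\sigma_k},\frac{\sigma_k}r\Bigr\}.
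\]
For $2\le k\le d-1$, define $s_k$ and $q_k$, and then $q$, by
\[
\log s_k=\int\log r\,d\nu_k(r),\qquad\log q_k(\lambda)=\frac12\int\log(\lambda^2+r^2)\,d\nu_k(r),\qquad q(\lambda)=\lambda\prod_{k=2}^{d-1}q_k(\lambda).
\]
The density bound shows that $s_k\asymp\sigma_k$ and that $q_k$ is continuous on $\overline{\C_+}$. Since $\psi_k\ge\psi_{k+1}$, we have $s_k\le s_{k+1}$.

\begin{enumerate}
\item This follows from $s_k\asymp\sigma_k$.
\item The two halves of the density bound give, for $0\neq\lambda\in\overline{\C_+}$,
\begin{align*}
\Bigl|\log\frac{q_j(\lambda)}{s_j}\Bigr|&\lesssim\frac1{s_j}\int_0^\infty\Bigl|\log\Bigl(1+\frac{\lambda^2}{r^2}\Bigr)\Bigr|\,dr\lesssim\frac{|\lambda|}{s_j},\\
\Bigl|\log\frac{q_j(\lambda)}{\lambda}\Bigr|&\lesssim s_j\int_0^\infty\Bigl|\log\Bigl(1+\frac{r^2}{\lambda^2}\Bigr)\Bigr|\,\frac{dr}{r^2}\lesssim\frac{s_j}{|\lambda|}.
\end{align*}
Use the first estimate for $j>k$ and the second for $j\le k$. By item 1, $\sum_{j\le k}s_j\lesssim s_k$ and $\sum_{j>k}1/s_j\lesssim1/s_{k+1}$.
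\item For $\omega>0$ we have $\arg q_k(\ii\omega)=\frac\pi2\nu_k((0,\omega))=\psi_k(\omega)$. Hence $\arg q(\ii\tau\omega)$ is an average of values of $\varphi$ on $[e^{-h}\omega,e^h\omega]$. By \eqref{admissible} and conjugate symmetry, the bounded harmonic function $\arg p(\lambda)-\arg q(\tau\lambda)$ has boundary values in $[-\frac\pi2,\frac\pi2]$ almost everywhere. The same bound then holds on $\C_+$.\qedhere
\end{enumerate}
\end{proof}

For $\sigma>0$, let $\kappa(\sigma)$ be the index $k$ with $s_k\le\sigma<s_{k+1}$, and let $\widehat w(\sigma)=\max_kw_k\sigma^k$. The maximum is attained at $k=\kappa(\sigma)$, so $\log\widehat w$ is a piecewise linear function of $\log\sigma$ with slope $\kappa$. Items 1 and 2 of Proposition \ref{prop:mult} therefore imply
\begin{equation}\label{growth}
|q(\lambda)|\asymp\widehat w(|\lambda|),\qquad|\kappa(e^u\sigma)-\kappa(\sigma)|\lesssim1+|u|,\qquad\frac{q(e^u\sigma)}{q(\sigma)}=e^{\kappa(\sigma)u+O(1+u^2)},
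\end{equation}
and $\kappa(s_k)=k+O(1)$. We conclude the section by showing that, at the scale $s_k$, two consecutive terms capture a fixed fraction of every polynomial in the cone.

\begin{lemma}\label{lem:two}
If $p\in\cS$ and $2\le k\le d-1$, then $p(s_k)\lesssim a_{k-1}s_k^{k-1}+a_ks_k^k$.
\end{lemma}

\begin{proof}
Put $s=s_k$ and $b_j=a_js^j/p(s)$, so that $\sum_jb_j=1$. Note that $\widehat w(s)=w_ks^k=w_{k-1}s^{k-1}$. Apply \eqref{harnack} to $p/q$ and use \eqref{growth}. For every $\Lambda\ge1$ we get
\[
c\le\sum_jb_j\Lambda^{j-k+1}\le C_\Lambda,\qquad c\le\sum_jb_j\Lambda^{k-j}\le C_\Lambda,
\]
where $c\in(0,1]$ depends only on $\delta$, and $C_\Lambda$ only on $\delta$ and $\Lambda$.

Fix $\Lambda=2/c$, and choose an integer $M$ with $2^{-M}C_{2\Lambda}\le c/4$. In the first sum, the terms with $j\le k-2$ contribute at most $c/2$, and those with $j\ge k-1+M$ at most $c/4$. Hence $b_j\ge c/(4M\Lambda^M)\gtrsim1$ for some $j\ge k-1$. In the same way, the second sum gives $b_i\gtrsim1$ for some $i\le k$.

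If $i$ or $j$ belongs to $\{k-1,k\}$, we are done. Otherwise choose $l\in\{k-1,k\}$ with $l-i$ even. Item 4 in Lemma \ref{lem:classical} gives $b_l\ge b_lb_{i+j-l}\ge b_ib_j\gtrsim1$.
\end{proof}

\section{Energy estimates in every degree}\label{sec:energy}

We first prove the estimate for an arbitrary cone. This makes it clear that one set of weights serves all the matrix polynomials whose sections lie in that cone.

\begin{theorem}\label{thm:cone}
There is $C>0$, depending only on $\delta$, with the following property. Let $\cS$ be a $\delta$-stable cone, with weights \eqref{weights}. Let $P(\lambda)$ be as in \eqref{Poly}, of any size, with all its sections in $\cS$. Then there is a Hermitian form $V$ on $(\C^n)^d$ such that
\begin{equation}\label{equiv}
C^{-1}E_w\le V\le C\,E_w
\end{equation}
and $V(Y(t))$ is nonincreasing along every solution of \eqref{System}.
\end{theorem}

\begin{proof}
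Write $D=\frac d{dt}$, and let $m(D)$ denote the Fourier multiplier with symbol $m(\ii\omega)$. If $m$ is bounded and holomorphic on $\C_+$, then $m(D)$ is bounded on $L^2(\R)$. By the Paley--Wiener theorem it is also causal: on $(-\infty,T)$, the function $m(D)v$ depends only on the restriction of $v$ to $(-\infty,T)$. Since $q(\lambda)/(1+\lambda)^{d-1}$ is bounded on $\C_+$, the operator $q(D)$ is causal and maps the Sobolev space $W^{d,2}(\R;\C^n)$ into $W^{1,2}(\R;\C^n)$. For $y\in W^{d,2}(\R;\C^n)$, define
\[
S_T(y)=\Re\int_{-\infty}^T\bigl(q(D)y\bigr)^*P(D)y\,dt,
\]
and let
\[
V(Y)=\inf\bigl\{S_0(y):\ y^{(k)}(0)=y_k\ \text{ for }0\le k\le d-1\bigr\}.
\]
By causality, $S_T(y)$ depends only on the restriction of $y$ to $(-\infty,T)$, and it does so continuously in the $W^{d,2}$ norm.

\medskip\noindent\emph{Step 1: the lower bound.}
Let $u=(q/\lambda)(D)y$ and $v=u'=q(D)y$. Let $\xi(\omega)=\int_{-\infty}^0e^{-\ii\omega t}v(t)\,dt$. Put $m_k(\lambda)=\lambda^k/q(\lambda)$ for $0\le k\le d$, and
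\[
\widetilde m_0(\lambda)=m_0(\lambda)-\frac1{w_1\lambda},\qquad\widetilde m_d(\lambda)=m_d(\lambda)-\lambda .
\]
By item 2 in Proposition \ref{prop:mult}, the functions $\widetilde m_0,m_1,\dots,m_{d-1},\widetilde m_d$ are bounded on $\C_+$. Moreover,
\begin{equation}\label{derivs}
y=\frac u{w_1}+\widetilde m_0(D)v,\qquad y^{(k)}=m_k(D)v\quad(1\le k\le d-1),\qquad y^{(d)}=v'+\widetilde m_d(D)v .
\end{equation}
On the imaginary axis, $\widetilde m_0$ and $\widetilde m_d$ have the same real parts as $m_0$ and $m_d$. Causality and Plancherel's theorem thus give
\[
S_0(y)=\frac{\|u(0)\|_{A_0}^2}{2w_1}+\frac{\|v(0)\|_{A_d}^2}2+\frac1{2\pi}\int_\R\sum_{k=0}^d\Re m_k(\ii\omega)\,\|\xi(\omega)\|_{A_k}^2\,d\omega .
\]
Fix $\omega\ne0$ with $\xi(\omega)\neq0$, and multiply the $k$-th coefficient of the section $p_{\xi(\omega)}$ by $1-\frac\delta2\operatorname{sign}\Re m_k(\ii\omega)$. The result $g$ belongs to $\cS_{\delta/2}$, so $\Re(g/q)(\ii\omega)\ge0$. This means that the integrand above is at least $\frac\delta2\sum_k|\Re m_k(\ii\omega)|\,\|\xi(\omega)\|^2_{A_k}$. Hence
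\begin{equation}\label{coercive}
\frac{\|u(0)\|_{A_0}^2}{w_1}+\|v(0)\|_{A_d}^2+\sum_{k=0}^dJ_k\lesssim S_0(y),\qquad J_k:=\int_\R|\Re m_k(\ii\omega)|\,\|\xi(\omega)\|_{A_k}^2\,d\omega .
\end{equation}

We now recover the state from $\xi$. Suppose that $m$ is bounded and belongs to the Hardy space $H^2(\C_+)$. Then $m$ is the Laplace transform of a function in $L^2(0,\infty)$, so that
\[
(m(D)v)(0)=\frac1{2\pi}\int_\R m(\ii\omega)\xi(\omega)\,d\omega,\qquad\int_\R\overline{m(\ii\omega)}\,\xi(\omega)\,d\omega=0.
\]
In the first integral we may therefore replace $m$ by $2\Re m$ or by $2\ii\Im m$. This applies to $\widetilde m_0,m_1,\dots,m_{d-2}$ and to $m_{d-1}-1$. By \eqref{derivs}, for $1\le k\le d-1$,
\begin{align*}
y^{(k)}(0)&=\mathbf 1_{k=d-1}\,v(0)+\frac\ii\pi\int_\R\Im m_k(\ii\omega)\,\xi(\omega)\,d\omega,\\
y^{(k-1)}(0)&=\mathbf 1_{k=1}\,\frac{u(0)}{w_1}+\frac1\pi\int_\R\Re m_{k-1}(\ii\omega)\,\xi(\omega)\,d\omega .
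\end{align*}
By item 2 in Proposition \ref{prop:mult} and \eqref{growth}, we have for $\omega>0$
\[
w_k|\Im m_k(\ii\omega)|\lesssim\begin{cases}\omega/s_k,&\omega<s_k,\\ s_k/\omega+\omega/s_{k+1},&s_k\le\omega\le s_{k+1},\\ s_{k+1}/\omega,&\omega>s_{k+1}.\end{cases}
\]
It follows that $\int_\R|\Im m_k(\ii\omega)|\,d\omega/|\omega|\lesssim1/w_k$. Also, $|\Re m_{k\pm1}(\ii\omega)|=|\omega|^{\pm1}|\Im m_k(\ii\omega)|$. The Cauchy--Schwarz inequality now gives
\begin{align*}
w_k\|y^{(k)}(0)\|_{A_{k+1}}^2&\lesssim\mathbf 1_{k=d-1}\|v(0)\|_{A_d}^2+J_{k+1},\\
w_k\|y^{(k-1)}(0)\|_{A_{k-1}}^2&\lesssim\mathbf 1_{k=1}\|u(0)\|_{A_0}^2/w_1+J_{k-1}.
\end{align*}
When we sum over $k$, each $J_l$ appears at most twice. By \eqref{coercive}, $E_w\lesssim V$. In particular $S_0$ is a nonnegative Hermitian form. Hence $V$, the square of the associated quotient seminorm, is a Hermitian form too.

\medskip\noindent\emph{Step 2: monotonicity.}
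Let $y$ solve \eqref{System}, let $0\le t_1<t_2$, and let $\widetilde y$ be admissible in the definition of $V(Y(t_1))$. Let $z\in W^{d,2}(\R;\C^n)$ be equal to $\widetilde y$ on $(-\infty,0]$ and to $y(t_1+\cdot)$ on $[0,t_2-t_1]$. Since $P(D)z=0$ on the latter interval, translation invariance and causality give $V(Y(t_2))\le S_{t_2-t_1}(z)=S_0(\widetilde y)$. Taking the infimum over $\widetilde y$, we obtain $V(Y(t_2))\le V(Y(t_1))$.

\medskip\noindent\emph{Step 3: the upper bound.}
We shall reach a given state by a superposition of growing exponentials. Let $\sigma>0$ and $c\in\C^n$. If $y(t)=e^{\sigma t}c$ for $t<0$, then $q(D)y=q(\sigma)e^{\sigma t}c$ for $t<0$. Indeed, for bounded holomorphic $m$ the corresponding statement holds because $(m(\lambda)-m(\sigma))/(\sigma-\lambda)$ is in $H^2(\C_+)$, and we can take $m=q/(1+\lambda)^{d-1}$. The two exponentials $e^{\sigma t}c$ and $e^{\sigma't}c'$ therefore contribute to $S_0$ through the cross term
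\[
\Gamma=\frac{q(\sigma)q(\sigma')}{\sigma+\sigma'}\,c'^*H(\sigma)c,\qquad H(\sigma):=\frac{P(\sigma)}{q(\sigma)} .
\]
Apply \eqref{harnack} to $p_x(\lambda)/q(\tau\lambda)$ with $\tau=e^{\pm h/2}$. By \eqref{growth}, $q(\tau\sigma)\asymp\tau^{\kappa(\sigma)}q(\sigma)$. Choosing the better of the two signs, we get
\begin{equation}\label{offdiag}
H(\sigma)\lesssim e^{-h|\kappa(\sigma)-\kappa(\sigma')|/2}\max\Bigl\{\frac{\sigma}{\sigma'},\frac{\sigma'}{\sigma}\Bigr\}H(\sigma').
\end{equation}
Put $|c|_\sigma=q(\sigma)\sigma^{-1/2}\|c\|_{H(\sigma)}$. The Cauchy--Schwarz inequality for $H(\sigma)$ and \eqref{offdiag} imply
\begin{equation}\label{cross}
|\Gamma|\lesssim e^{-h|\kappa(\sigma)-\kappa(\sigma')|/4}\,|c|_\sigma\,|c'|_{\sigma'} .
\end{equation}

For $M>0$, to be chosen below, let
\[
\chi(u)=\frac1{2\pi}\sqrt{\frac M\pi}\int_{-\pi}^\pi e^{-M(u+\ii\vartheta)^2}d\vartheta,\qquad u\in\R.
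\]
Then $|\chi(u)|\le\sqrt{M}\,e^{M\pi^2}e^{-Mu^2}$. For $l\in\mathbb Z$, a Gaussian integral gives
\[
\int_\R\chi(u)e^{lu}\,du=\frac{e^{l^2/(4M)}}{2\pi}\int_{-\pi}^\pi e^{-\ii l\vartheta}d\vartheta=\mathbf 1_{l=0}.
\]
Let $r_j=s_{j+1}$ for $1\le j\le d-2$, and let $r_0=\varepsilon$ and $r_{d-1}=1/\varepsilon$ with $\varepsilon>0$ small. Then $\kappa(r_j)=j+O(1)$ for all $j$. Given $Y=(y_0,\dots,y_{d-1})$, define
\[
y(t)=\sum_{j=0}^{d-1}\int_\R\chi(u)\,(r_je^u)^{-j}\exp(r_je^ut)\,du\ y_j,\qquad t\le0 .
\]
The integrals converge in $W^{d,2}(-\infty,0)$, and the moment identity gives $y^{(k)}(0)=y_k$ for $0\le k\le d-1$.

Set $b_j=|r_j^{-j}y_j|_{r_j}$. For $\sigma=r_je^u$, estimates \eqref{growth} and \eqref{offdiag} show that
\[
|\sigma^{-j}y_j|_\sigma\le e^{O(1+u^2)}b_j,\qquad|\kappa(\sigma)-j|\lesssim1+|u| .
\]
Inserting these bounds into \eqref{cross}, we find $C_1=C_1(\delta)$, independent of $M$, such that
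\[
V(Y)\le S_0(y)\lesssim\Bigl(\int_\R|\chi(u)|e^{C_1u^2}du\Bigr)^2\sum_{i,j}e^{-h|i-j|/4}b_ib_j .
\]
Take $M=C_1+1$. Since $2b_ib_j\le b_i^2+b_j^2$, it follows that $V(Y)\lesssim\sum_jb_j^2$.

It remains to estimate $b_j^2=q(r_j)r_j^{-2j-1}\|y_j\|^2_{P(r_j)}$. For $1\le j\le d-2$ we have $q(r_j)\asymp w_jr_j^j$ and $w_j=r_jw_{j+1}$, so Lemma \ref{lem:two} gives
\[
b_j^2\lesssim w_{j+1}\|y_j\|_{A_j}^2+w_j\|y_j\|_{A_{j+1}}^2 .
\]
As $\varepsilon\to0$, item 2 in Proposition \ref{prop:mult} gives $b_0^2\to w_1\|y_0\|_{A_0}^2$ and $b_{d-1}^2\to\|y_{d-1}\|_{A_d}^2$. These terms add up to $E_w(Y)$.
\end{proof}

We can now state the main result, which includes a rate of decay.

\begin{theorem}\label{thm:main}
There are $C,c>0$, depending only on $\delta$, with the following property. Let $P(\lambda)$ in \eqref{Poly} be $\delta$-stable, with $A_0,A_d\ne0$. Then there are weights $w_1,\dots,w_{d-1}>0$ for which the following statements hold.
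\begin{enumerate}
\item There is a Hermitian form $V$ that satisfies \eqref{equiv} and is nonincreasing along every solution of \eqref{System}. In particular, $E_w(Y(t))\le C^2E_w(Y(0))$ for $t\ge0$.
\item If $A_0\succ0$, $\alpha A_1\preceq A_0$ and $\alpha A_2\preceq A_1$ for some $\alpha>0$, then every solution satisfies
\[
E_w(Y(t))\le C\,e^{-c\alpha t}\,E_w(Y(0))\qquad(t\ge0).
\]
\end{enumerate}
The same weights and constants work for every Galerkin projection $X^*P(\lambda)X$, where $X$ has full column rank.
\end{theorem}

\begin{proof}
Let $\cS$ be the cone of sums of sections of $P(\lambda)$. We take $q$, $s_k$ and $w_k$ from Proposition \ref{prop:mult}, applied to the larger $\frac\delta3$-stable cone $\cS_{\delta/2}$. The argument below only uses that the sections lie in $\cS$, so it covers the Galerkin projections as well.
\begin{enumerate}
\item This is Theorem \ref{thm:cone}.
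\item Let $p$ be a section. Since $a_0>0$, either all coefficients of $p$ up to its degree are positive, or all its roots are imaginary. In the latter case $a_1=0$, hence $a_2=0$, and $p$ is constant. Item 4 in Lemma \ref{lem:classical}, applied to a vertex of $\cB_\delta(p)$, gives $a_{k-1}a_{k+2}\le\gamma a_ka_{k+1}$ with $\gamma=(\frac{1-\delta}{1+\delta})^2<1$. By induction, $\alpha a_k\le\gamma^{\lfloor(k-1)/2\rfloor}a_{k-1}$. Thus, for some $C_2=C_2(\delta)$,
\begin{equation}\label{chain}
k\alpha A_k\preceq C_2A_{k-1}\qquad(1\le k\le d).
\end{equation}
For $\beta>0$, the coefficients of $P(\lambda-\beta)$ are $\widetilde A_k=\sum_{l\ge0}\binom{k+l}{l}(-\beta)^lA_{k+l}$. By \eqref{chain},
\[
\pm(\widetilde A_k-A_k)\preceq(e^{C_2\beta/\alpha}-1)A_k .
\]
Choose $\beta\asymp\alpha$ so that $e^{C_2\beta/\alpha}-1=\delta/2$. Then the sections of $P(\lambda-\beta)$ lie in $\cS_{\delta/2}$, and $\widetilde A_k\asymp A_k$. The function $z(t)=e^{\beta t}y(t)$ solves $P(D-\beta)z=0$, so Theorem \ref{thm:cone} gives $E_w(Z(t))\lesssim E_w(Z(0))$ for its state $Z(t)$. By the Leibniz rule,
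\[
Z(t)=e^{\beta t}e^{\beta N}Y(t),\qquad\text{where }(NY)_0=0,\quad(NY)_j=jy_{j-1}.
\]
It therefore suffices to show that $E_w(\alpha NY)\lesssim E_w(Y)$, since then $e^{\pm\beta N}$ have norm $O(1)$ for the seminorm $E_w^{1/2}$.

We claim that $k\alpha\lesssim s_k$ for $2\le k\le d-1$. By \eqref{harnack}, $q(\alpha)/p(\alpha)\le\alpha q(\sigma)/(\sigma p(\sigma))$ for $0<\sigma<\alpha$, and the right-hand side tends to $\alpha w_1/a_0$ as $\sigma\to0$. By \eqref{chain}, $p(\alpha)\le e^{C_2}a_0$. Hence $w_2\alpha^2\lesssim q(\alpha)\lesssim\alpha w_1$, that is, $\alpha\lesssim s_2$. Item 1 in Proposition \ref{prop:mult} gives $k\lesssim s_k/s_2$, which proves the claim.

Now \eqref{chain} gives $k^2\alpha^2A_{k+1}\lesssim A_{k-1}$ for $1\le k\le d-1$. Together with the claim and $w_{k-1}=s_kw_k$, it also gives $(k-1)^2\alpha^2w_kA_{k-1}\lesssim w_{k-1}A_{k-2}$ for $2\le k\le d-1$. Consequently,
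\begin{align*}
E_w(\alpha NY)&=\sum_{k=1}^{d-1}k^2\alpha^2w_k\|y_{k-1}\|^2_{A_{k+1}}+\sum_{k=2}^{d-1}(k-1)^2\alpha^2w_k\|y_{k-2}\|_{A_{k-1}}^2\\
&\lesssim\sum_{k=1}^{d-1}w_k\|y_{k-1}\|^2_{A_{k-1}}\le E_w(Y).\qedhere
\end{align*}
\end{enumerate}
\end{proof}

\begin{remark}
Some consequences do not involve the weights. For example, if $y'(0)=\dots=y^{(d-1)}(0)=0$, item 1 gives $\|y(t)\|_{A_0}\le C\|y(0)\|_{A_0}$. If all $A_k\succ0$, write \eqref{System} as $Y'=FY$ and let $Q\succ0$ be the matrix of $V$. Then $QF+F^*Q\preceq0$. Thus $\lambda Q-QF$ is a dissipative Hamiltonian linearization of $P(\lambda)$, whose Hamiltonian is equivalent, with constants depending only on $\delta$, to a block diagonal one.
\end{remark}

\begin{remark}\label{rem:hilbert}
The proofs use $\C^n$ only through the Toeplitz--Hausdorff and Plancherel theorems. Hence Theorems \ref{thm:cone} and \ref{thm:main} hold unchanged for bounded operators $A_k\succeq0$ on a Hilbert space $\mathcal V$, with $A_0\succ0$ read as injectivity. No lower bounds on the $A_k$ enter the constants. This covers unbounded, noncommuting coefficients given by nonnegative forms: one takes for $\mathcal V$ the completion of their common domain in the norm defined by their sum. The estimates then hold for all solutions in $C^d([0,\infty);\mathcal V)$, and uniformly for all conforming Galerkin discretizations.
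\end{remark}

\section{Computational aspects}\label{sec:comp}

\subsection{Certifying a margin}

Suppose that all $A_k\succ0$. By Kharitonov's theorem \cite{Kh}, every member of $\cB_\delta(p_x)$ is Hurwitz stable once four of its vertices are, and the sign patterns of these vertices do not depend on $x$. So any sufficient condition for \eqref{px} certifies $\delta$-stability when it is applied to four matrix polynomials of the form $\sum_k(1\pm\delta)A_k\lambda^k$. For the tests in general degree of \cite[Theorem 4.2]{NZ}, a margin can be read off directly.

\begin{corollary}\label{cor:tests}
Let $d\ge3$, let $0\ne A_k\succeq0$ for all $k$, and let $\sum_kA_k\succ0$. Let $z_0\approx2.1479$ be the positive root of $z^3-z^2-2z-1$. Suppose that
\[
A_{k-1}\preceq\rho_kA_k,\qquad A_{k+2}\preceq\rho_k'A_{k+1}\qquad(1\le k\le d-2),
\]
and that, for some $\gamma\in(0,1)$, one of the following conditions holds:
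\begin{enumerate}
\item $\rho_k\rho_k'\le\gamma/z_0$ for all $k$;
\item $\sum_k\rho_k\rho_k'\le\gamma$.
\end{enumerate}
Then Theorem \ref{thm:main} applies with $\delta=(1-\gamma)/5$. In particular, its constants depend only on $\gamma$.
\end{corollary}

\begin{proof}
Some sum $p_*$ of sections has only positive coefficients. Let $p$ be a section and $\varepsilon>0$. The coefficients of any member of $\cB_\delta(p+\varepsilon p_*)$ are positive and satisfy
\[
\frac{a_{k-1}a_{k+2}}{a_ka_{k+1}}\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2\rho_k\rho_k'\le\frac{\rho_k\rho_k'}{1-4\delta}<\frac{\rho_k\rho_k'}{\gamma}.
\]
A polynomial with positive coefficients is Hurwitz stable if these ratios are all smaller than $1/z_0$ (Katkova and Vishnyakova \cite{KV}), or if their sum is smaller than $1$ (Kleptsyn; see \cite[Section 4]{NZ}). Let $\varepsilon\to0$. A nonzero limit of Hurwitz stable polynomials is quasi-stable, so $p$ is $\delta$-stable.
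\end{proof}

For positive definite coefficients, the best $\rho_k$ and $\rho'_k$ are largest eigenvalues of $n\times n$ definite pencils, and these are the numbers computed in \cite{NZ}. Two more such eigenvalues give the best $\alpha$ in Theorem \ref{thm:main}. Thus the hypotheses for both the transient bound and the decay rate are checked with $2d-2$ definite eigenvalue computations of size $n$.

\subsection{What happens without a margin}

One might hope to replace $\delta$-stability by the assumption that the scalar equations defined by the sections have uniformly well-conditioned Lyapunov functions. Consider the cubic polynomials with
\begin{equation}\label{cubics}
\tfrac12I\preceq A_k\preceq2I,\qquad A_1\succ A_3,\qquad A_2=A_0 .
\end{equation}
They satisfy \eqref{px}, and they pass the test in item 3 of \cite[Corollary 3.6]{NZ}. Their sections at unit vectors lie in a compact set of quasi-stable cubics whose imaginary roots are all simple. Splitting off these roots locally shows that the sections do have Lyapunov functions with uniformly bounded condition numbers. Nevertheless, the conclusion of Theorem \ref{thm:cone} fails for \eqref{cubics}. The obstruction is triangular truncation, as in the examples of McIntosh and Yagi \cite{MY}.

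\begin{proposition}\label{prop:counter}
For every $C\ge1$ there is a cubic polynomial satisfying \eqref{cubics} such that, whatever the weights $w_1,w_2>0$, no Hermitian form satisfying \eqref{equiv} is nonincreasing along all solutions of \eqref{System}.
\end{proposition}

\begin{proof}
Suppose that some $C$ works for all such cubics. Let $K\succ0$, let $\|T\|\le1$, and let $\zeta\in\C$ with $|\zeta|\le\frac15$. Define Hermitian matrices $A_0,A_3$ by
\[
A_0+\ii A_3=M:=(1+\ii)(I+\zeta T)^{-1}.
\]
Since $\|M-(1+\ii)I\|\le\sqrt2/4$, the polynomial $(\lambda^2+1)(A_3\lambda+A_0)+2\varepsilon\lambda K$ satisfies \eqref{cubics} for small $\varepsilon>0$. By the implicit function theorem, the equation $(A_3L+A_0)(L^2+I)+2\varepsilon KL=0$ has a solution
\[
L_\varepsilon=\ii I-\varepsilon M^{-1}K+o(\varepsilon).
\]
For each $x\in\C^n$, the function $e^{tL_\varepsilon}x$ solves \eqref{System}.

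Let $V$ and $w$ be provided by our assumption, and define a Hermitian matrix $Q_\varepsilon$ by $x^*Q_\varepsilon x=V(x,L_\varepsilon x,L_\varepsilon^2x)/(w_1+w_2)$. Then $Q_\varepsilon L_\varepsilon+L_\varepsilon^*Q_\varepsilon\preceq0$, and $(5C)^{-1}I\preceq Q_\varepsilon\preceq5CI$ for small $\varepsilon$. A limit point $Q$ as $\varepsilon\to0$ satisfies the same bounds, and $M^{-1}K$ is accretive in the inner product defined by $Q$. The eigenvalues of $M^{-1}K$ have the form $x^*Kx/x^*Mx$, so they lie in $\C_+$. Von Neumann's inequality for the function $\lambda^\ii$ on $\C_+$ gives
\[
\|(M^{-1}K)^\ii\|\le5Ce^{\pi/2}.
\]
By Cauchy's estimate, the derivative $\Delta$ of $((I+\zeta T)K)^\ii$ at $\zeta=0$ has norm bounded in terms of $C$ alone.

Take $K=\operatorname{diag}(R,R^2,\dots,R^n)$ with $R=e^{(2m+1)\pi}$ and $m\in\mathbb N$, so that $(R^j)^\ii=(-1)^j$. For $j$ odd and $l$ even, the divided difference formula for the derivative of a matrix function gives
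\[
\Delta_{jl}=\frac{2R^l}{R^l-R^j}\,T_{jl}\ \longrightarrow\ 2\cdot\mathbf 1_{j<l}\,T_{jl}\qquad(m\to\infty).
\]
Restricting to odd rows and even columns, we conclude that triangular truncation is bounded in the spectral norm, uniformly in the size of the matrices. This is false \cite{KP}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For $\delta$-stable polynomials, the energy method for second-order systems extends to every degree, with constants that depend only on the margin $\delta$. Scalar stability criteria that hold with a margin can thus be turned into estimates for the solutions of large or infinite-dimensional self-adjoint systems. We have not optimized the constant $C(\delta)$, and the value given by the proof is large. Its true growth as $\delta\to0$, and the cost of computing good weights, remain to be determined.

\end{document}
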